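\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Volume maximization for submodular norms subject to a matroid constraint via max-stable distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vectors $v_j\in\R^d$, $j\in E$, and a norm $N$ on $\R^E$ assign to each $S\subseteq E$ a convex set $K(S)$ with support function $\theta\mapsto N((\ip{v_j}{\theta})_{j\in S})$. We give a randomized polynomial-time algorithm which, for every submodular norm and every matroid, finds an independent set $S$ with $\Vol\,K(S)\ge e^{-O(d)}\OPT$. This is optimal up to the constant in the exponent.

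The Euclidean norm gives determinant maximization, and axis-parallel vectors give Nash social welfare with submodular valuations. The theorem extends the known guarantees for these two problems to a common generalization. In particular, it yields a constant-factor approximation for submodular Nash social welfare under an arbitrary matroid constraint, and an $e^{O(d)}$-approximation for the largest convex hull of an independent set of points. The algorithm is a reduction to determinant maximization. Its main step replaces the norm by heavy-tailed random weights, and is analyzed by a max-stable form of the logarithmic stable chaos inequality of Sun and Vondr\'ak.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper is about selecting vectors so that a convex body built from them is as large as possible. The input consists of vectors $v_j\in\R^d$ indexed by a finite set $E$, a matroid on $E$, and a norm $N$ on $\R^E$ with dual unit ball $P$. We look for an independent set $S$ maximizing the volume of
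\[
K(S)=\Big\{\sum_{j\in S}a_jv_j:\ a\in P\Big\}.
\]
Bodies of this form are familiar in stochastic geometry \cite{PP12}. The norm says how the selected vectors combine. For $\ell_1$ we get a zonotope, for $\ell_\infty$ the convex hull of the points $\pm v_j$, and for $\ell_2$ an ellipsoid of volume proportional to $\det(\sum_{j\in S}v_jv_j^T)^{1/2}$.

The last case is \emph{determinant maximization}. It is NP-hard to approximate within $c^d$ for some $c>1$ \cite{DEFM15}. Nikolov \cite{Nik15} gave an $e^{d+o(d)}$-approximation for choosing any $d$ vectors. Under matroid constraints it was long possible to estimate the optimum within $e^{O(d)}$ \cite{NS16,AGV18} but only to find much worse solutions \cite{MNST20,BLPST22}. Sun and Vondr\'ak \cite{SV26} and Bansal and Xu \cite{BX26} closed this gap for partition matroids. Bansal, Li, Singh and Xu \cite{BLSX26} and Laddha \cite{Lad26} then closed it for all matroids. The results of \cite{BLSX26} extend to real stable polynomials of degree $d$ and, with randomization, to completely log-concave ones.

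A second line of work concerns \emph{Nash social welfare}, the geometric mean of the utilities of $d$ agents. Additive utilities give a special case of determinant maximization \cite{AGSS17}. For submodular utilities, Li and Vondr\'ak \cite{LV21} obtained a constant factor by quite different methods; see also \cite{GKK20,GHV21,GHLVV23}.

Neither line contains the other. The algorithms for submodular utilities work with a product of $d$ separate numbers, that is, with the volume of a box. The polynomial frameworks handle general vectors but not general diminishing returns: for $d=1$ their objective is linear. It is natural to ask whether a constant factor per dimension is still possible when general vectors, general diminishing returns and a general matroid are all present.

\subsection{Our results}

We show that it is. The diminishing returns are described by a \emph{submodular norm} \cite{PRS23}. This class, defined in Section~\ref{sec:prelim}, contains all $\ell_p$ norms, top-$k$ norms and Lov\'asz extensions of monotone submodular functions, and it is closed under sums.

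\begin{theorem}\label{thm:main}
There is a randomized polynomial-time algorithm which, given vectors $v_j\in\mathbb Q^d$ for $j\in E$, an independence oracle for a matroid $\cM=(E,\cI)$ and a value oracle for a submodular norm $N$ on $\R^E$, finds with high probability a set $S\in\cI$ with
\[
\Vol\,K(S)\ \ge\ e^{-O(d)}\,\OPT,\qquad\text{where }\OPT=\max_{S^*\in\cI}\Vol\,K(S^*).
\]
The constant in the exponent is absolute. It does not depend on the norm or on the rank of $\cM$.
\end{theorem}

The exponential loss is necessary by \cite{DEFM15}. Submodularity cannot simply be dropped, even for $d=1$ (Section~\ref{sec:reductions}). We are not aware of earlier guarantees of the following strength under matroid constraints.

\begin{corollary}\label{cor:nsw}
Let $f_1,\dots,f_d$ be monotone submodular valuations on a set $G$ with $f_i(\emptyset)=0$, given by value oracles, and let $\cM$ be any matroid on $[d]\times G$. Write $S_i=\{g:(i,g)\in S\}$. There is a randomized polynomial-time constant-factor approximation for maximizing $(\prod_i f_i(S_i))^{1/d}$ over independent sets $S$.
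\end{corollary}

The usual allocation problem is the case of a partition matroid. The corollary also allows, for example, the requirement that the allocated items be independent in a matroid on $G$.

\begin{corollary}\label{cor:geom}
For a matroid of any rank, each of the following problems has a randomized polynomial-time $e^{O(d)}$-approximation.
\begin{enumerate}
\item Given points $x_j\in\mathbb Q^d$, find an independent set $S$ maximizing $\Vol\,\mathrm{conv}\{x_j:j\in S\}$.
\item Given a submodular norm $N$, find an independent set $S$ minimizing the volume of the region $\{\theta:N((\ip{v_j}{\theta})_{j\in S})\le1\}$.
\end{enumerate}
\end{corollary}

The second problem is experimental design when the measurement errors are bounded in the norm $N$. For $N=\ell_2$ it is $D$-optimal design.

Our algorithm calls determinant maximization as a subroutine, so it does not improve the constants known for that problem or for ordinary Nash social welfare. We also leave open whether $k$-th intrinsic volumes can be approximated within $e^{O(k)}$.

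\subsection{Our techniques}

We first solve the problem of choosing $d$ vectors. We draw an exponential arrival time for each element of a fractional solution, and give each arriving element a weight determined by the norm. These weights are valid for \emph{all} sets at once, and what remains is a determinant problem. An analogue of the stable chaos inequality of \cite{SV26} shows that its optimum is still large.

This step also produces a dual certificate, consisting of an ellipsoid and prices on the elements. For a matroid of large rank, we set aside the priced elements and choose among the others by local search. We then choose again among the elements set aside. This three-phase plan comes from the work on Nash social welfare \cite{GKK20,GHV21,LV21,GHLVV23}. The arguments used there treat one agent at a time, and we replace them by inequalities from convex geometry.

\subsection{AI usage statement}

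This paper, including its proofs, was produced by an AI model, with \cite{SV26} as the starting point. It has not been verified by a human or by a proof assistant.

\section{Preliminaries}\label{sec:prelim}

Let $n=|E|$. Operations on vectors in $\R^E$, including the maximum $\vee$ and the minimum $\wedge$, act coordinatewise. We write $x(S)=\sum_{j\in S}x_j$ and $x^S=\prod_{j\in S}x_j$. Logarithms are natural, and $O(\cdot)$ hides absolute constants. The Euclidean ball of radius $\sqrt d$ is denoted by $\cE$; its volume is $e^{O(d)}$.

\paragraph{Submodular norms.}
A norm is \emph{monotone} if $|a|\le|b|$ implies $N(a)\le N(b)$. It is \emph{submodular} if it is monotone and
\[
N(a\vee b)+N(a\wedge b)\le N(a)+N(b)\qquad\text{for all }a,b\ge0 .
\]
Applying this to $a$ and $b\vee se_j$ gives
\begin{equation}\label{eq:dr}
N(a\vee se_j)-N(a)\le N(b\vee se_j)-N(b)\qquad(a\ge b\ge0,\ s\ge0).
\end{equation}
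In particular, $S\mapsto N(\tau\one_S)$ is a monotone submodular set function for each $\tau\ge0$. Hence the greedy algorithm approximates the norm
\[
N_d(\tau)=\max_{|T|\le d}N(\tau\one_T)
\]
within a factor $2$. By rescaling the coordinates and the vectors, we assume $N(e_j)=1$ for all $j$.

\paragraph{The bodies.}
For $w\in\R^E_{\ge0}$, let $K(w)=\{\sum_ja_jw_jv_j:a\in P\}$, so that $K(S)=K(\one_S)$. The support function of $K(w)$ is $\theta\mapsto N((w_j\ip{v_j}{\theta})_j)$. Therefore $K(w)$ is monotone in $w$, and
\begin{equation}\label{eq:sum}
K(w\vee w')\subseteq K(w)+K(w')\subseteq2K(w\vee w').
\end{equation}
The following estimates are proved in Appendix~\ref{app:vol}.

\begin{lemma}\label{lem:vol}
Let $L\subset\R^d$ be compact and convex.
\begin{enumerate}
\item[(a)] If $w,z\ge0$ and $w$ is supported on $U$, then $\Vol(L+K(w))\le e^{z(U)}\Vol(L+K(e^{-z}w))$.
\item[(b)] If $Y\subseteq Y'$ are origin-symmetric convex bodies, then $3^d\Vol\,Y'/\Vol\,Y$ translates of $Y$ cover $Y'$. Consequently $\Vol(L+Y')\le3^d\,\frac{\Vol\,Y'}{\Vol\,Y}\,\Vol(L+Y)$.
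\item[(c)] Suppose $N_d(\tau)\le2d$, $\|w_jv_j\|_2\le\tau_j$ for all $j$, and $|\supp w|\le4d$. Then $\Vol(\cE+K(w))\le e^{O(d)}$.
\end{enumerate}
\end{lemma}

\paragraph{The matroid.}
Let $r$ be the rank function and $\cI_d$ the family of independent sets of size $d$. For $p\ge0$ put
\[
\hat r(p)=\max_{I\in\cI}p(I)=\int_0^\infty r(\{j:p_j>s\})\,ds .
\]
The integral formula shows that $\hat r(p\vee q)+\hat r(p\wedge q)\le\hat r(p)+\hat r(q)$. For $|D|=d$, let $\ell(D)=\log|\det[v_j:j\in D]|$. Let $\cB$ consist of the sets in $\cI_d$ on which $\ell$ is finite. We assume $\cB\ne\emptyset$, since otherwise $\OPT=0$; matroid intersection decides this.

\paragraph{Known algorithms.}
We count arithmetic operations and oracle calls. ``Polynomial'' means polynomial in $n$ and in the bit length of the $v_j$ and the $N(e_j)$. We use the following algorithms.
\begin{enumerate}
\item[(A1)] \cite[Corollary 1.2]{BLSX26} For any matroid of rank $d$ and any $\epsilon>0$, a basis $H$ maximizing $2\ell(H)$ up to an additive error $14d+\epsilon$ can be found in deterministic polynomial time. We apply this to truncations of matroids and to vectors scaled by $e^{-y_j}$, rounded to powers of two. Thus, for polynomially bounded $y$, we can maximize $\ell(H)-y(H)$ over $\cB$ up to $O(d)$.
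\item[(A2)] \cite{Kha96} For vectors $z_j$ spanning $\R^d$, one can compute $x\ge0$ with $x(E)=d$ such that $X=\sum_jx_jz_jz_j^T$ satisfies $z_j^TX^{-1}z_j\le2$ for all $j$.
\item[(A3)] \cite{LV06} The integral of a log-concave function, and in particular the volume of a convex body, can be estimated within $1\pm\epsilon$ in randomized time polynomial in the input size and $1/\epsilon$.
\item[(A4)] \cite[Theorem 3.7]{DPV11} For a symmetric convex body $L\subset\R^k$, one can compute, with probability at least $0.9$, an ellipsoid such that each of $L$ and the ellipsoid is covered by $e^{O(k)}$ translates of the other. (For bounded $k$, the rounding algorithm of \cite{GLS88} suffices.)
\end{enumerate}
The last two need an oracle and inner and outer radii of polynomial bit length. These are available for all our functions and bodies, since support functions yield membership oracles \cite{GLS88}.

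\paragraph{Known inequalities.}
Besides the classical inequalities of Brunn--Minkowski, Urysohn and Rogers--Shephard (see \cite{AGM15}), we use the following.
\begin{enumerate}
\item[(G1)] Santal\'o and Bourgain--Milman \cite{BM87}: a symmetric convex body $X\subset\R^d$ and its polar satisfy $d^d\,\Vol\,X\cdot\Vol\,X^\circ=e^{\pm O(d)}$.
\item[(G2)] Brascamp--Lieb \cite{BL76}: if $f$ is convex and $\theta$ has density proportional to $e^{-f(\theta)-\|\theta\|_2^2/2}$, then $\mathrm{Var}\ip{v}{\theta}\le\|v\|_2^2$.
\item[(G3)] Busemann--Ball \cite{Ball88}: if $\varphi$ is even and log-concave on $\R^{d+1}$ with a finite positive integral, then $\xi\mapsto\|\xi\|_2/\int_{\xi^\perp}\varphi$ is a norm.
\end{enumerate}

\section{High-level overview}

\subsection{Prior techniques}

\paragraph{Stable weights.}
Sun and Vondr\'ak \cite{SV26} merge the vectors in each part of a partition matroid into one vector, with $1/2$-stable random coefficients. Their chaos inequality bounds the expected logarithm of the resulting determinant from below. It succeeds even when independent rounding gives a nonzero determinant with exponentially small probability.

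\paragraph{Matching, local search and rematching.}
The algorithm of \cite{GHLVV23} sets aside an optimal matching of items to agents, distributes the other items by local search, and then reassigns the matched items. Its analysis uses alternating paths, and the fact that the objective is a product over the agents.

\subsection{Intuition behind the new approach}

\paragraph{A third structure.}
Even for $|H|=d$, the volume of $K(H)$ is not determined by $\ell(H)$. The norms $\ell_1$ and $\ell_\infty$ give volumes that differ by a factor $d!$. A general submodular norm gives an intermediate factor that depends on $H$. So a good set has to fit the matroid, the linear matroid of the vectors, and the norm.

\paragraph{Removing the norm.}
Process the elements in any order. Give element $j$ a value $u_j$ just large enough to raise the norm of the current vector $u$ by one. By submodularity, every $H$ then has volume at least $e^{\ell(H)-d}/u^H$. Late elements receive large values, so the order matters.

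We let $j$ arrive at an exponential time $t_j$ whose rate is its fractional value. On average, arriving late then costs at most a factor $(1+t_j)^3$. The weights $(1+t_j)^{-3}$ are truncated max-stable variables of index $1/3$. Because the index is below $1$, their expected sum is $O(d)$. Because they are max-stable, a good independent set survives the weighting.

\paragraph{Local search.}
The function $\log\Vol\,K(S)$ need not be submodular. We use a Gaussian integral $Z(S)$ that is comparable to the reciprocal of a volume and is supermodular. Local search controls the effect of adding one element to the solution. To control the effect of adding the whole optimum, we add a random half of it and estimate the outcome from both sides.

\paragraph{Rematching.}
Alternating paths have no obvious analogue for volumes. Instead we compare two price vectors $p$ and $q$ through $p\vee q$ and $p\wedge q$. The submodularity of $\hat r$ handles the matroid, and a covering argument handles the volumes.

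\section{Algorithm and analysis for $d$ vectors}

The goal of this section is a set of $d$ elements together with a certificate of its quality.

\begin{theorem}\label{thm:core}
With probability at least $0.9$, Algorithm~\ref{alg:core} returns in polynomial time a set $B\in\cB$, vectors $p,\tau\in\R^E_{\ge0}$ and a positive definite matrix $Q$ such that
\begin{enumerate}
\item[(i)] $N_d(\tau)\le2d$, and $\|Qv_j\|_2\le e^{p_j}\tau_j$ for all $j\in E$;
\item[(ii)] $r(\supp p)<d$;
\item[(iii)] $\log\Vol\,K(B)\ge\hat r(p)-\log\det Q-O(d)$.
\end{enumerate}
\end{theorem}

By (i) and Lemma~\ref{lem:vol}(c), applied to the vectors $Qv_j$,
\begin{equation}\label{eq:cert}
\Vol\big(Q^{-1}\cE+K(e^{-p}\one_U)\big)\le e^{O(d)}/\det Q\qquad\text{whenever }|U|\le4d .
\end{equation}
Together with (iii) and Lemma~\ref{lem:vol}(a), this shows that $B$ is an $e^{O(d)}$-approximation among independent sets of size at most $4d$.

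The algorithm is guided by the function
\[
\Lambda(y)=\max_{H\in\cB}\big(\ell(H)-y(H)\big)+d\log\frac{N_d(e^y)}{d},\qquad y\in\R^E .
\]
It is convex, because $\log N_d(e^y)$ is a supremum of functions $\log\sum_ja_je^{y_j}$ with $a\ge0$. It does not change when a constant is added to all coordinates of $y$.

\begin{algorithm}[ht]
\caption{Choosing $d$ vectors, with a certificate}\label{alg:core}
\begin{algorithmic}[1]
\State Compute $\mu\in[0,1]^E$ and $\bar y\in\R^E$ by Lemma~\ref{lem:relax}.
\State For $j\in\supp\mu$, draw independent exponential times $t_j$ of rate $\mu_j$. Set $u\gets0$.
\For{$j\in\supp\mu$ in increasing order of $t_j$}
\State $u_j\gets$ the least positive integer $s$ with $N(u+se_j)\ge N(u)+1$.
\EndFor
\State By (A1), find $B\in\cB$ inside $\supp\mu$ maximizing $\ell(B)-\log u^B$ up to $O(d)$.
\State Compute $(p,\tau,Q)$ from $\bar y$ by Lemma~\ref{lem:prices}, and \Return $(B,p,\tau,Q)$.
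\end{algorithmic}
\end{algorithm}

Since $N(e_j)=1$, each execution of Step 4 raises $N(u)$ by an amount in $[1,2]$, and $s\le N(u)+2$. By submodularity, the final vector satisfies
\begin{equation}\label{eq:u}
N(u\one_S)\ge|S|\qquad\text{for all }S\subseteq\supp\mu .
\end{equation}
We first explain why this makes the weights valid for every set.

\begin{lemma}\label{lem:weak}
Let $c\ge0$ and $C=c(E)>0$. Let $\tau,x\ge0$ be positive on $\supp c$, and suppose that $c(S)\le N(\tau\one_S)$ for all $S\subseteq\supp c$. Then
\[
\log N(x)\ge\log C+\sum_{j\in\supp c}\frac{c_j}{C}\log\frac{x_j}{\tau_j}-1 .
\]
\end{lemma}

\begin{proof}
Put $Y_j=Cx_j/(\tau_jN(x))$ and $S=\{j\in\supp c:Y_j\ge s\}$. Then $x\ge\frac{sN(x)}{C}\tau\one_S$. Taking norms gives $c(S)/C\le1/s$. So if $j$ is drawn with probability $c_j/C$, then $\Pr[\log Y_j\ge a]\le e^{-a}$, and $\E\log Y_j\le1$.
\end{proof}

\begin{lemma}\label{lem:valid}
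Every $H\in\cB$ contained in $\supp\mu$ satisfies
\[
\ell(H)-\log u^H\ \le\ \min\{\log\Vol\,K(H),\ \Lambda(\bar y)\}+d .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:u} and Lemma~\ref{lem:weak} with $c=\one_H$, every $x\ge0$ that is positive on $H$ satisfies
\[
\log x^H-\log u^H\le d\log\big(N(x\one_H)/d\big)+d .
\]
Taking $x=e^{\bar y}$ gives the bound by $\Lambda(\bar y)+d$.

Next let $\lambda\in P$ be nonnegative, supported on $H$, and maximize $\lambda^H$. First-order optimality gives $\sum_{j\in H}a_j/\lambda_j\le d$ for all $a\in P$, that is, $N(\one_H/\lambda)\le d$. Taking $x=\one_H/\lambda$ gives $\lambda^H\ge e^{-d}/u^H$. The ball $P$ is invariant under sign changes. So $K(H)$ contains $\sum_{j\in H}[-\lambda_jv_j,\lambda_jv_j]$, whose volume is at least $\lambda^He^{\ell(H)}$.
\end{proof}

\subsection{Solving the relaxation}

We use the standard regret bound for gradient descent. Let $y_1=0$ and $y_{k+1}=y_k-g_k/(4d^2)$, where $\|g_k\|_2\le2d$. Expanding $\|y_{k+1}-y\|_2^2$ and summing over $k$ shows that
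\begin{equation}\label{eq:regret}
\frac1m\sum_{k=1}^m\ip{g_k}{y_k-y}\le1\qquad\text{whenever }m\ge4d^2\|y\|_2^2 .
\end{equation}

\begin{lemma}\label{lem:relax}
In polynomial time we can find $\bar y\in\R^E$ and $H_1,\dots,H_m\in\cB$ with the following property. Put $\mu=\frac1m\sum_k\one_{H_k}$ and $\bar\ell=\frac1m\sum_k\ell(H_k)$. Then every $\sigma\ge\one$ with $N_d(\sigma)\le3d$ satisfies
\[
\bar\ell-\ip{\mu}{\log\sigma}\ge\Lambda(\bar y)-O(d).
\]
\end{lemma}

\begin{proof}
Given $y_k$, use (A1) to find $H_k$ maximizing $\ell(H)-y_k(H)$ up to $O(d)$. Use the greedy algorithm to find $T_k$ with $|T_k|\le d$ and $C_k:=N(e^{y_k}\one_{T_k})\ge\frac12N_d(e^{y_k})$. Let $c$ be the vector of its greedy marginal values, so that $c(E)=C_k$. By submodularity, $c(S)\le N(e^{y_k}\one_S)$ for all $S$. Set $g_k=dc/C_k-\one_{H_k}$.

Lemma~\ref{lem:weak}, with $\tau=e^{y_k}$ and $x=e^y\one_{T_k}$, gives for every $y$
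\[
\ell(H_k)-y(H_k)+d\log\frac{N_d(e^y)}d\ \ge\ \Lambda(y_k)+\ip{g_k}{y-y_k}-O(d).
\]
Take $y=\log\sigma$. It lies in $[0,\log3d]^E$, because $\sigma_j\le N_d(\sigma)$. Average over $k\le m=\lceil4d^2n\log^2(3d)\rceil$ and put $\bar y=\frac1m\sum_ky_k$. The claim follows from \eqref{eq:regret} and the convexity of $\Lambda$.
\end{proof}

Note that $\mu(E)=d$.

\subsection{Analysis of the sampling procedure}

The analysis rests on two inequalities. The first is proved in Section~\ref{sec:chaos}.

\begin{lemma}[Logarithmic max-stable chaos]\label{lem:chaos}
Let $c_H\ge0$ be numbers indexed by the $d$-subsets of $\supp\mu$, not all zero. Then
\[
\E\max_H\Big(\log c_H-\sum_{j\in H}\log(1+t_j)\Big)\ \ge\ \log\sum_Hc_H\,\mu^H-3d .
\]
\end{lemma}

The second holds for arbitrary vectors $v_j$. It follows from known results on log-concave polynomials; see Appendix~\ref{app:cap}.

\begin{lemma}\label{lem:cap}
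Let $D$ be a random $d$-set with $\ell(D)>-\infty$. If $\mu=\E\one_D$ lies in $\mathrm{conv}\{\one_H:H\in\cI_d\}$, then
\[
\log\sum_{H\in\cB}e^{\ell(H)/3}\mu^H\ \ge\ \tfrac13\,\E\,\ell(D)-2d .
\]
\end{lemma}

We now show that the random weights preserve the optimum.

\begin{lemma}\label{lem:sampling}
With probability at least $0.9$, the set $B$ found in Step 5 has $\log\Vol\,K(B)\ge\Lambda(\bar y)-O(d)$.
\end{lemma}

\begin{proof}
We first dominate $u$, on average, by a deterministic vector. For $j\in\supp\mu$, let $\rho^0_j(t)$ be the value that $j$ would receive if it arrived at time $t$. This depends only on the other arrival times. Put $\rho_j(t)=\rho^0_j(t)\one[t_j\ge t]$, and put $\rho_j(t)=0$ outside $\supp\mu$. Define
\[
\sigma=\one+\int_0^\infty(1+t)^{-3}\,\E\rho(t)\,dt .
\]

Let $k(t)$ be the number of arrivals before time $t$, so that $\E k(t)\le dt$. At time $t$ the current vector $u$ has norm at most $2k(t)$. Adding any single coordinate $\rho_j(t)$ to it raises the norm by at most $2$. By \eqref{eq:dr}, $N_d(\rho(t))\le2k(t)+2d$. Therefore
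\[
N_d(\sigma)\le d+\int_0^\infty(1+t)^{-3}\,2d(1+t)\,dt=3d ,
\]
and Lemma~\ref{lem:relax} applies to $\sigma$.

The density of $t_j$ at $t$ is $\mu_j\Pr[t_j\ge t]$. Conditioning on the other times, we get
\[
\E\big[u_j(1+t_j)^{-3}\big]=\mu_j\int_0^\infty(1+t)^{-3}\,\E\rho_j(t)\,dt\le\mu_j\sigma_j .
\]
So the variables $Y_j=u_j(1+t_j)^{-3}/\sigma_j$ satisfy $\E\sum_jY_j\le d$. Since $\log Y_j\le Y_j$, every $H\subseteq\supp\mu$ satisfies
\[
\log u^H\le\log\sigma^H+3\sum_{j\in H}\log(1+t_j)+\sum_{j\in\supp\mu}Y_j .
\]
The last sum does not depend on $H$, so the bound may be used for a set $H$ that depends on the sample.

Let $\Xi$ be the maximum of $\ell(H)-\log u^H$ over the sets $H\in\cB$ inside $\supp\mu$. Apply Lemma~\ref{lem:chaos} with $c_H=(e^{\ell(H)}/\sigma^H)^{1/3}$ for $H\in\cB$, and $c_H=0$ otherwise. Then apply Lemma~\ref{lem:cap} to the vectors $v_j/\sigma_j$, with $D$ uniform among $H_1,\dots,H_m$. This gives
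\[
\E\,\Xi\ \ge\ 3\log\sum_{H}c_H\mu^H-10d\ \ge\ \bar\ell-\ip{\mu}{\log\sigma}-16d\ \ge\ \Lambda(\bar y)-O(d).
\]
By Lemma~\ref{lem:valid}, $\Xi\le\Lambda(\bar y)+d$ always. Markov's inequality now gives $\Xi\ge\Lambda(\bar y)-O(d)$ with probability at least $0.9$. Finally, $\log\Vol\,K(B)\ge\Xi-O(d)$ by Step 5 and Lemma~\ref{lem:valid}.
\end{proof}

\subsection{The ``logarithmic max-stable chaos'' inequality}\label{sec:chaos}

Inequality \eqref{eq:tensor} below is the counterpart for maxima of the chaos inequality in \cite{SV26}. In the language of Gumbel perturbations it is due to Hazan and Jaakkola \cite{HJ12}. Our ground set has no given partition into $d$ parts, so we create one by splitting the arrival times.

\begin{proof}[Proof of Lemma~\ref{lem:chaos}]
Write $t_j=\min_{i\in[d]}t_{ij}$, where the $t_{ij}$ are independent and exponential with rate $\mu_j/d$. We claim that every nonzero nonnegative tensor $a$ of order $k\le d$ satisfies
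\begin{equation}\label{eq:tensor}
\E\max_{j_1,\dots,j_k}\log\frac{a_{j_1\dots j_k}}{t_{1j_1}\cdots t_{kj_k}}\ \ge\ \log\sum_{j_1,\dots,j_k}a_{j_1\dots j_k}\prod_{i=1}^k\frac{\mu_{j_i}}d .
\end{equation}
For $k=1$, the variable $\min_jt_{1j}/a_j$ is exponential with rate $\sum_ja_j\mu_j/d$, so the claim follows from Jensen's inequality. For $k>1$, condition on the times $t_{1j}$. Moving the remaining expectation inside the maximum over $j_1$ can only decrease the left side. Apply the inductive hypothesis to each nonzero slice of $a$, and then apply the case $k=1$.

Now take $k=d$. Let $a_{j_1\dots j_d}=c_{\{j_1,\dots,j_d\}}$ for distinct indices, and $0$ otherwise. The right side of \eqref{eq:tensor} is $\log(\frac{d!}{d^d}\sum_Hc_H\mu^H)\ge\log\sum_Hc_H\mu^H-d$. For each $i$ and $j$,
\[
\log(1+t_j)\le\log t_{ij}+\log2+\log_+(1/t_{ij}),
\qquad
\E\log_+(1/t_{ij})=\int_0^1\Pr[t_{ij}<s]\,\frac{ds}s\le\frac{\mu_j}d .
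\]
The sum of these expectations over all $i,j$ is at most $d$. The total loss is at most $d+d\log2+d\le3d$.
\end{proof}

\subsection{Computing the prices}

The next lemma and Lemma~\ref{lem:sampling} together prove Theorem~\ref{thm:core}.

\begin{lemma}\label{lem:prices}
Given $\bar y$, we can compute in polynomial time $(p,\tau,Q)$ satisfying (i), (ii) and
\[
\hat r(p)-\log\det Q\le\Lambda(\bar y)+O(d).
\]
\end{lemma}

\begin{proof}
Using the greedy algorithm, scale $e^{\bar y}$ to a vector $\tau$ with $d\le N_d(\tau)\le2d$. Put $\ell'(D)=\ell(D)-\log\tau^D$. Then $\max_{H\in\cB}\ell'(H)\le\Lambda(\log\tau)=\Lambda(\bar y)$. Consider the convex function
\[
\Gamma(q)=\max_{H\in\cI_d}q(H)+\max_{|D|=d}\big(\ell'(D)-q(D)\big),\qquad q\in\R^E .
\]
It is invariant under adding a constant to $q$.

\emph{The minimum of $\Gamma$.} By linear programming duality, $\min\Gamma=\E\,\ell'(D)$ for some random $D$ whose marginal vector $\nu$ lies in $\mathrm{conv}\{\one_H:H\in\cI_d\}$. Apply Lemma~\ref{lem:cap} to the vectors $v_j/\tau_j$, and use $\sum_{|H|=d}\nu^H\le d^d/d!\le e^d$. This gives
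\[
\min\Gamma\le\max_{H\in\cB}\ell'(H)+9d\le\Lambda(\bar y)+9d .
\]

\emph{A bounded minimizer.} Choose a polynomially bounded $W$ larger than the difference of any two finite values of $\ell'$. Suppose that the values of $q$ on a set $U$ exceed all its other values by more than $W$. Lower them uniformly until the gap is $W$. The first term of $\Gamma$ decreases at rate $\max_{H\in\cI_d}|H\cap U|$.

Throughout this process, a maximizer $D$ in the second term minimizes $|D\cap U|$ among nonsingular sets. Otherwise, exchanging one element of $D\cap U$ for one outside $U$ would improve it. So the second term increases at a rate of at most $|H_0\cap U|$, for any $H_0\in\cB$. Hence $\Gamma$ does not increase, and it has a minimizer in $[0,nW]^E$.

\emph{Minimizing.} Run gradient descent with $g_k=\one_{H}-\one_{D}$. Here $H$ attains the first maximum at the current point, and $D$ attains the second up to $O(d)$, by (A1) for a uniform matroid. By \eqref{eq:regret} and convexity, the average $q$ of polynomially many iterates has $\Gamma(q)\le\Lambda(\bar y)+O(d)$.

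Shift $q$ so that its smallest value on the greedy maximum-weight set in $\cI_d$ is zero, and put $p=q\vee0$. Then $r(\supp p)<d$ and $\hat r(p)=\max_{H\in\cI_d}q(H)$.

\emph{The ellipsoid.} Apply (A2) to $z_j=e^{-q_j}v_j/\tau_j$ and put $Q=(2X)^{-1/2}$. Then $\|Qz_j\|_2\le1$, which gives (i). By Cauchy--Binet, $\det X\le e^d\max_D\det[z_j:j\in D]^2$. Hence $-\log\det Q\le\max_D(\ell'(D)-q(D))+d$, and $\hat r(p)-\log\det Q\le\Gamma(q)+d$.
\end{proof}

\section{Algorithm and analysis for arbitrary rank}

Let $(B,p,\tau,Q)$ be as in Theorem~\ref{thm:core}. A linear map multiplies all volumes by the same factor, so we work in coordinates where $Q=I$. Put
\[
F=B\cup\supp p .
\]
Then $r(F)\le2d$, and $\|v_j\|_2\le\tau_j$ for all $j\notin F$.

Starting from $b=0$, replace $b$ by $b\vee\tau_je_j$ as long as some $j$ raises $N(b)$ by more than $2$. Since $N_d(\tau)\le2d$, this stops after fewer than $d$ steps, with
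\begin{equation}\label{eq:b}
N(b)\le2d,\qquad N(b\vee\tau_je_j)\le N(b)+2\quad\text{for all }j .
\end{equation}
For $w\in\R^E$ define
\[
f_w(\theta)=N\Big(b\vee\big(\tfrac12|w_j\ip{v_j}{\theta}|\big)_{j\in E}\Big),
\qquad
Z(w)=\int_{\R^d}e^{-f_w(\theta)-\|\theta\|_2^2/2}\,d\theta .
\]
We write $f_S$ and $Z(S)$ when $w=\one_S$. The function $f_w$ is even and convex, so (A3) estimates $Z(S)$.

\begin{algorithm}[ht]
\caption{Volume maximization for a matroid of arbitrary rank}\label{alg:main}
\begin{algorithmic}[1]
\State Run Algorithm~\ref{alg:core}, and define $F$ and $Z$ as above.
\State By local search, find a basis $R$ of the contraction $\cM/F$ such that $Z(R-i+j)\ge(1-\frac1n)Z(R)$ for every basis $R-i+j$.
\State Find a parallelotope $\Pi=\sum_{a\in A}[-v_a,v_a]$ with $|A|\le d$, such that each of $\Pi$ and $K(R)$ is covered by $e^{O(d)}$ translates of the other.
\State Run Algorithm~\ref{alg:core} on the ground set $F\sqcup A$, with the norm $N(s_F)+\|s_A\|_1$ and the direct sum of $\cM|F$ and the free matroid on $A$. Let $B'$ be the set returned, and put $H=B'\cap F$.
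\State \Return $R\cup H$.
\end{algorithmic}
\end{algorithm}

The output is independent, because $H\subseteq F$ is independent and $R$ is independent in $\cM/F$. For Step 3, apply (A4) to $K(R)$ inside its linear span. Then inscribe a parallelotope with rational generators that has an $e^{-O(d)}$ fraction of the volume of the ellipsoid, and use Lemma~\ref{lem:vol}(b) in that span. The instance in Step 4 has a submodular norm, and it contains the nonsingular independent set $B$.

\subsection{Analysis of the local search}

Let $\nu_S$ be the probability measure with density $e^{-f_S(\theta)-\|\theta\|_2^2/2}/Z(S)$. Part (b) of the next lemma uses the convexity of reciprocal polar integrals, in the manner of \cite{CFPP15}.

\begin{lemma}\label{lem:Z}
For $S\subseteq E\setminus F$ and $j\in E\setminus F$, the following hold.
\begin{enumerate}
\item[(a)] $Z(S)/10\le Z(S+j)\le Z(S)$, and $Z(S)-Z(S+j)$ is nonincreasing in $S$.
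\item[(b)] $\sum_{i\in S}\big(Z(S-i)-Z(S)\big)\le10d\,Z(S)$.
\item[(c)] $Z(S)\cdot\Vol(\cE+K(S))=e^{\pm O(d)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For fixed $\theta$, the function $S\mapsto f_S(\theta)$ is monotone and submodular. So both factors of
\[
e^{-f_S}-e^{-f_{S+j}}=e^{-f_S}\big(1-e^{-(f_{S+j}-f_S)}\big)
\]
are nonnegative and nonincreasing in $S$. It remains to prove the lower bound. The measure $\nu_S$ is even. By (G2) and Chebyshev's inequality, $\frac12|\ip{v_j}{\theta}|\le\tau_j$ with $\nu_S$-probability at least $3/4$. On this event $f_{S+j}-f_S\le2$, by \eqref{eq:dr} and \eqref{eq:b}. Thus $Z(S+j)/Z(S)\ge\frac34e^{-2}\ge\frac1{10}$.

(b) We claim that $g(w)=1/Z(w)$ is convex in each coordinate $w_i$. In the integrand of $Z(w)$, replace $w_i\ip{v_i}{\theta}$ by a new variable $s$. This gives an even, integrable, log-concave function $\varphi(\theta,s)$ on $\R^{d+1}$. For $\xi=(-w_iv_i,1)$ we have $\int_{\xi^\perp}\varphi=\|\xi\|_2Z(w)$. Since $\xi$ is affine in $w_i$, the claim follows from (G3).

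For $0<t\le1$, the substitution $\theta\to\theta/t$ shows that $Z(tw)\le t^{-d}Z(w)$. Let $S_t$ contain each element of $S$ independently with probability $t$. Jensen's inequality, applied one coordinate at a time, gives
\[
\E\,g(S_t)\ge g(t\one_S)\ge t^dg(S).
\]
Equality holds at $t=1$. Comparing left derivatives there gives $\sum_{i\in S}(g(S)-g(S-i))\le d\,g(S)$. Equivalently, $\sum_{i\in S}(1-Z(S)/Z(S-i))\le d$. Now use $Z(S-i)\le10Z(S)$.

(c) Let $h$ be the support function of $K(S)$, and let $X=\cE+K(S)$, whose support function is $h_X(\theta)=\sqrt d\,\|\theta\|_2+h(\theta)$. By \eqref{eq:b}, $h/2\le f_S\le h/2+2d$. Since $\|\theta\|_2^2\ge\sqrt d\,\|\theta\|_2-d/4$,
\[
Z(S)\le e^{d/8}\int e^{-h_X/2}=e^{d/8}\,2^d\,d!\,\Vol\,X^\circ .
\]
On $dX^\circ=\{h_X\le d\}$, the integrand of $Z(S)$ is at least $e^{-3d}$. So $Z(S)\ge e^{-3d}d^d\,\Vol\,X^\circ$. Now apply (G1).
\end{proof}

To implement Step 2, estimate $Z$ to relative accuracy $\frac1{10n}$, and accept a swap when the estimated ratio is at most $1-\frac1{2n}$. Each accepted swap reduces $Z$ by a factor $1-\Omega(1/n)$. By (a), all values of $Z$ are within a factor $10^n$ of each other. So the search ends after $O(n^2)$ swaps, at a basis with the required property.

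\begin{lemma}\label{lem:local}
For every independent set $R^*$ of $\cM/F$ and every compact convex set $L$,
\[
\Vol(L+K(R^*))\le e^{O(d)}\,\Vol(L+\cE+K(R)).
\]
\end{lemma}

\begin{proof}
We may assume that $R^*$ is a basis. Put $J=R^*\setminus R$. There is a bijection $j\mapsto i(j)$ from $J$ to $R\setminus R^*$ such that each $R-i(j)+j$ is a basis \cite{Sch03}. By Lemma~\ref{lem:Z}(a) and local optimality, with $i=i(j)$,
\[
Z(R)-Z(R+j)\le Z(R-i)-Z(R-i+j)\le Z(R-i)-Z(R)+Z(R)/n .
\]
Summing over $j$ and using Lemma~\ref{lem:Z}(b), we get
\begin{equation}\label{eq:gains}
\sum_{j\in J}\big(1-Z(R+j)/Z(R)\big)\le11d .
\end{equation}

Let $J_t$ contain each element of $J$ independently with probability $t$, and put $\phi(t)=\E\,Z(R\cup J_t)$. We estimate $\phi(1/2)$ from both sides. By Lemma~\ref{lem:Z}(b),
\[
-t\phi'(t)=\E\sum_{j\in J_t}\big(Z(R\cup J_t-j)-Z(R\cup J_t)\big)\le10d\,\phi(t).
\]
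Integrating gives $\phi(1/2)\le2^{10d}Z(R\cup R^*)$.

For the lower bound, put $\delta_j(\theta)=1-e^{-(f_{R+j}(\theta)-f_R(\theta))}\in[0,1]$. Its mean under $\nu_R$ is $1-Z(R+j)/Z(R)$. By submodularity, $e^{-f_{R\cup J'}}\ge e^{-f_R}\prod_{j\in J'}(1-\delta_j)$ for every $J'\subseteq J$. Using $1-\delta/2\ge2^{-\delta}$ on $[0,1]$, Jensen's inequality and \eqref{eq:gains}, we obtain
\[
\phi(1/2)\ \ge\ Z(R)\,\E_{\nu_R}\prod_{j\in J}(1-\delta_j/2)\ \ge\ Z(R)\,2^{-\sum_j\E_{\nu_R}\delta_j}\ \ge\ 2^{-11d}Z(R).
\]

Hence $Z(R\cup R^*)\ge2^{-21d}Z(R)$. By Lemma~\ref{lem:Z}(c), the nested bodies $Y=\cE+K(R)$ and $Y'=\cE+K(R\cup R^*)$ have volume ratio $e^{O(d)}$. Since $K(R^*)\subseteq Y'$, Lemma~\ref{lem:vol}(b) finishes the proof.
\end{proof}

\subsection{The rematching bound}

The ball $\cE$ in Lemma~\ref{lem:local} is not part of any feasible solution. The local search also ignores the elements of the optimum that are lost by contracting $F$. The set $H$ makes up for both.

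\begin{lemma}\label{lem:rematch}
For every $T\in\cI$ with $|T|\le2d$,
\[
\Vol(\Pi+\cE+K(T))\le e^{O(d)}\,\Vol(\Pi+K(H)).
\]
\end{lemma}

\begin{proof}
Let $q'$ and $Q'$ be the prices and the matrix returned in Step 4. Let $q\in\R^E$ agree with $q'$ on $F$ and vanish elsewhere. The bodies of the instance in Step 4 are $K'(w)=K(w_F)+\sum_{a\in A}w_a[-v_a,v_a]$. So Theorem~\ref{thm:core}(iii) gives
\[
\Vol(\Pi+K(H))\ge\Vol\,K'(B')\ge e^{\hat r(q)+q'(A)-O(d)}/\det Q' .
\]
Put $U=B\cup(T\cap F)$ and $X=\Pi+K(e^{-q}\one_U)$. Since $|U\sqcup A|\le4d$, Lemma~\ref{lem:vol}(a) and \eqref{eq:cert}, both for that instance, give
\[
\Vol\,X\le e^{q'(A)}\,\Vol\,K'(e^{-q'}\one_{U\sqcup A})\le e^{q'(A)+O(d)}/\det Q' .
\]
Therefore
\begin{equation}\label{eq:X}
e^{\hat r(q)}\,\Vol\,X\le e^{O(d)}\,\Vol(\Pi+K(H)).
\end{equation}

Now we use the certificate from Step 1. Define
\[
Y=K(e^{-(p\vee q)}\one_B),\qquad Y'=\cE+K(e^{-p}\one_{B\cup T}).
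\]
Then $Y\subseteq X$ and $Y\subseteq Y'$. By \eqref{eq:cert}, $\Vol\,Y'\le e^{O(d)}$. Since $B$ is independent, Lemma~\ref{lem:vol}(a) and Theorem~\ref{thm:core}(iii) give $\Vol\,Y\ge e^{\hat r(p)-\hat r(p\vee q)-O(d)}$. By Lemma~\ref{lem:vol}(b) and $X+Y\subseteq2X$,
\[
\Vol(X+Y')\le e^{\hat r(p\vee q)-\hat r(p)+O(d)}\,\Vol\,X .
\]

On the other hand, \eqref{eq:sum} shows that $X+Y'$ contains $\Pi+\cE+K(e^{-(p\wedge q)}\one_T)$. Indeed, an element of $T\cap F$ has weight $e^{-q_j}$ in $X$ and weight $e^{-p_j}$ in $Y'$. An element of $T\setminus F$ has $p_j=0$, and so has weight $1$ in $Y'$. Since $T$ is independent, Lemma~\ref{lem:vol}(a) gives
\[
\Vol(\Pi+\cE+K(T))\le e^{\hat r(p\wedge q)}\,\Vol(X+Y')\le e^{\hat r(p\wedge q)+\hat r(p\vee q)-\hat r(p)+O(d)}\,\Vol\,X .
\]
By the submodularity of $\hat r$, the exponent is at most $\hat r(q)+O(d)$. Now apply \eqref{eq:X}.
\end{proof}

\subsection{Combining the two parts}

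\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S^*$ be optimal. Extend a basis of $F$ to a basis of $F\cup S^*$ by a set $R^*\subseteq S^*$. Then $R^*$ is independent in $\cM/F$, and $T=S^*\setminus R^*$ has at most $r(F)\le2d$ elements. If all four steps of Algorithm~\ref{alg:main} succeed, then
\begin{align*}
\OPT&\le\Vol(K(T)+K(R^*))&&\text{by \eqref{eq:sum}}\\
&\le e^{O(d)}\,\Vol(K(T)+\cE+K(R))&&\text{by Lemma~\ref{lem:local}}\\
&\le e^{O(d)}\,\Vol(K(T)+\cE+\Pi)&&\text{by Step 3}\\
&\le e^{O(d)}\,\Vol(\Pi+K(H))&&\text{by Lemma~\ref{lem:rematch}}\\
&\le e^{O(d)}\,\Vol(K(R)+K(H))&&\text{by Step 3}\\
&\le e^{O(d)}\,\Vol\,K(R\cup H)&&\text{by \eqref{eq:sum}.}
\end{align*}
Each step succeeds with probability at least $0.9$, so a run succeeds with probability at least $0.6$. We repeat the algorithm, estimate the volumes of the outputs within a factor $2$ by (A3), and keep the best one.
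\end{proof}

\section{Reductions from other problems}\label{sec:reductions}

\begin{proof}[Proof of Corollary~\ref{cor:nsw}]
Discard the pairs $(i,g)$ with $f_i(\{g\})=0$, which by submodularity contribute nothing. Put $v_{(i,g)}=e_i$ and
\[
N(s)=\sum_{i=1}^d\int_0^\infty f_i(\{g:|s_{(i,g)}|>t\})\,dt .
\]
This sum of Lov\'asz extensions is a submodular norm, and it can be evaluated with polynomially many value queries. The support function of $K(S)$ is $\sum_i|\theta_i|f_i(S_i)$. So $K(S)$ is a box of volume $2^d\prod_if_i(S_i)$. Apply Theorem~\ref{thm:main} and take $d$-th roots.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:geom}]
For the first problem, use $N=\ell_\infty$ and $v_j=(x_j,1)\in\R^{d+1}$. Let $C=\mathrm{conv}\{x_j:j\in S\}$. The section of $K(S)$ at height $2\lambda-1$ is $\lambda C+(1-\lambda)(-C)$. Its volume is at least $\Vol\,C$ by Brunn--Minkowski. It is at most $\Vol(C-C)\le4^d\Vol\,C$ by Rogers--Shephard. So $\Vol\,K(S)$ is within $e^{O(d)}$ of $\Vol\,C$.

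In the second problem, the region is $K(S)^\circ$, and (G1) applies.
\end{proof}

\paragraph{General monotone norms.}
The usual hidden-set construction shows that Theorem~\ref{thm:main} fails without submodularity. Let $d=1$ and all $v_j=1$, and allow $\lfloor\sqrt n\rfloor$ elements. Let $T$ contain each element independently with probability $n^{-1/2}$, and put
\[
N_0(s)=n^{1/4}\|s\|_\infty+2n^{-1/2}\|s\|_1,\qquad N(s)=\max\{N_0(s),\|s\one_T\|_1\}.
\]
For each fixed $s$, a Chernoff bound gives $\Pr[N(s)\ne N_0(s)]\le e^{-n^{1/4}}$. So, with high probability, an algorithm making polynomially many queries sees only $N_0$ and returns a set of value $O(n^{1/4})$. The optimum is $\Omega(\sqrt n)$.

\appendix

\section{Volume estimates}\label{app:vol}

\begin{proof}[Proof of Lemma~\ref{lem:vol}]
(a) It suffices to show that multiplying one weight $w_j$ by $t\ge1$ multiplies the volume of $X=L+K(w)$ by at most $t$. We may assume $v_j\ne0$. A point of the new set has the form $x+ta_jw_jv_j$, where $x=x_0+\sum_{i\ne j}a_iw_iv_i$, $x_0\in L$ and $a\in P$. Since $P$ is invariant under sign changes, both points $x\pm a_jw_jv_j$ lie in $X$. Hence $x+ta_jw_jv_j$ lies in the $t$-fold dilate, about its midpoint, of the chord of $X$ through $x$ in direction $v_j$. Integrate over all lines parallel to $v_j$.

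(b) Take a maximal family of translates of $Y/2$ with disjoint interiors and centers in $Y'$. They lie in $\frac32Y'$, so there are at most $3^d\Vol\,Y'/\Vol\,Y$ of them. By maximality, the translates of $Y$ with the same centers cover $Y'$. Adding $L$ to this covering gives the volume bound.

(c) Let $U=\supp w$, and write $w_jv_j=\tau_jz_j$ with $\|z_j\|_2\le1$. For $a\in P$ we have $\sum_{j\in U}|a_j|\tau_j\le N(\tau\one_U)\le8d$. Round each coefficient $a_j\tau_j$ toward zero. This covers $K(w)$ by translates of $Y=\sum_{j\in U}[-z_j,z_j]$, one for each integer vector in $\R^U$ of $\ell_1$ norm at most $8d$. There are at most $2^{4d}\binom{12d}{4d}=e^{O(d)}$ such vectors.

The support function of $\cE+Y$ has average at most $\sqrt d+4d/\sqrt d=5\sqrt d$ on the unit sphere. By Urysohn's inequality, $\Vol(\cE+Y)\le\Vol(5\cE)=e^{O(d)}$.
\end{proof}

\section{The capacity inequality}\label{app:cap}

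A homogeneous polynomial with nonnegative coefficients is \emph{completely log-concave} if it, and each of its iterated derivatives in nonnegative directions, is zero or log-concave on the positive orthant. We use three facts.
\begin{itemize}
\item The basis polynomial of a matroid and the polynomial $\det(\sum_jx_jv_jv_j^T)$ are completely log-concave. The property is preserved by products and by positive rescaling of the variables \cite{AGV18,BH20}.
\item For multiaffine polynomials, it is preserved when all coefficients are raised to a common power in $(0,1]$ \cite{ALGV19}.
\item \cite[Corollary 7.2]{AGV18} If $G(x,z)$ is multiaffine and completely log-concave and $\mu\in[0,1]^E$, then, with $x^\mu=\prod_jx_j^{\mu_j}$,
\[
\prod_j(\partial_{x_j}+\partial_{z_j})\,G\,\Big|_{x=z=0}\ \ge\ (\mu/e^2)^\mu\inf_{x,z>0}\frac{G(x,z)}{x^\mu z^{\one-\mu}} .
\]
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
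Restrict the ground set to $\supp\mu$. Put
\[
g(x)=\sum_{|D'|=d}e^{\ell(D')/3}x^{D'},\qquad
\beta(x)=\sum_{H\in\cI_d}x^H,\qquad
\beta^*(z)=\sum_{H\in\cI_d}z^{E\setminus H}.
\]
The first is the determinantal polynomial with its coefficients raised to the power $1/6$. The other two are the basis polynomials of a matroid and its dual. So all three are completely log-concave, and so is $G(x,z)=g(\mu x)\beta^*(z)$. For this $G$, the left side of the capacity inequality equals $\sum_{H\in\cB}e^{\ell(H)/3}\mu^H$.

Since $\mu x=\E[x\one_D]$, log-concavity gives
\[
\log g(\mu x)\ge\E\log g(x\one_D)=\tfrac13\,\E\,\ell(D)+\log x^\mu .
\]
The same argument, with $\mu$ written as an average of sets in $\cI_d$, gives $\beta(\mu x)\ge x^\mu$. Substituting $x=1/(\mu z)$ yields $\beta^*(z)/z^{\one-\mu}=\beta(1/z)\,z^\mu\ge\mu^{-\mu}$. Hence the right side of the capacity inequality is at least
\[
(\mu/e^2)^\mu\,\mu^{-\mu}\,e^{\E\ell(D)/3}=e^{\E\ell(D)/3-2d}.\qedhere
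\]
\end{proof}

\end{document}
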